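# Adversarially Robust Omniprediction with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability forecast is often shared by users who attach different costs to errors and to abstention. An omnipredictor lets each user do as well as with a benchmark model fitted to that user's own loss. Can a single forecast still do this when inputs are adversarially perturbed at test time? We settle this question for binary labels. First, we reduce all bounded decision problems to a nested family of robust threshold losses. Next, for every benchmark class of VC dimension $v$ and every perturbation model, we learn a deterministic robust omnipredictor from $O((v+\log(1/\delta))/\epsilon^2)$ examples. This matches the lower bound for one loss and no adversary. Even without perturbations, it removes the logarithmic factors from earlier bounds for proper losses. Finally, we show that the true posterior need not be a robust omnipredictor, and that with three labels none need exist.

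## 1 Introduction

Consider a diagnostic model used by several clinics. One clinic mostly fears missed cases, another fears false alarms, and a third can refer doubtful cases to a specialist. Training a model for each clinic is wasteful, and the costs may be unknown at training time. *Omniprediction* (Gopalan et al., 2022) asks for one forecast $p(x)$ such that every user who treats it as the true probability competes with the best model in a benchmark class.

On clean inputs such a forecast obviously exists, since the posterior is one. Under adversarial perturbations the posterior can fail, and so can the calibration conditions normally used to prove omniprediction. Existing robust learners are trained for a fixed loss. Running one for each cost gives classifiers that may contradict each other, so they need not come from any forecast.

Our starting point is an idea of Shah, Chaudhari and Manwani (2024). They write the reject option loss as a mixture of two nested threshold losses and attack each term separately. Both terms are then maximized by the same perturbation. The same holds for any mixture of nested thresholds, which turns robust omniprediction into the problem of learning a *nested* family of cost-sensitive robust classifiers. We solve that problem at the optimal rate. We know of no earlier formulation of robust omniprediction against a benchmark class.

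### Key Contributions

- We prove that robust omniprediction for binary labels has sample complexity $\Theta((v+\log(1/\delta))/\epsilon^2)$ in the worst case over perturbation models (Theorem 6). In particular, one forecast is near-optimal for all rejection costs at once (Corollary 7).
- Without perturbations, the same theorem closes the logarithmic gap left by Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) for proper losses.
- We show that any finite pool of classifiers with known risk bounds can be merged into one forecast from $O(\log(e/\delta)/\epsilon^2)$ examples, whatever the size of the pool (Theorem 12).
- We show that the guarantee cannot be extended to two perturbation models at once, or to three labels (Theorems 8 and 9).

## 2 Related Work

### 2.1 Omniprediction

Gopalan et al. (2022) derive omniprediction from multicalibration. Okoroafor et al. (2025) obtain error $\tilde O(\sqrt{v/n})$ from $n$ examples with a randomized forecast, and ask for a deterministic one. Gibbs and Tibshirani (2025) give one for proper losses, again up to logarithmic factors. Noarov and Roth (2026) give deterministic constructions for more general loss classes. These works assume clean inputs.

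The work of Gibbs and Tibshirani is closest to ours. We follow their plan of fitting classifiers for different costs and then merging them, but carry out both stages differently. The representation of proper losses as mixtures of cost-sensitive losses is due to Schervish (1989).

### 2.2 Adversarially Robust Learning

Montasser et al. (2019) prove that VC classes are robustly learnable, although the robust loss need not converge uniformly over the class. Montasser (2026) and Hanneke and Shaeiri (2026) obtain sample complexity linear in $v$. The latter also obtain the optimal agnostic rate for the single robust 0-1 loss. We use only their realizable leave-one-out lemma.

For a *known* distribution and norm-ball perturbations, Frank and Niles-Weed (2024) construct one function that yields minimizers of the adversarial risk for a broad family of margin losses. Huber and Strassen (1973) prove a related result in robust testing. Neither is a finite-sample guarantee. Submodularity of the adversarial risk is used by Bungert et al. (2023), and nestedness of exact minimizers in parametric submodular problems goes back to Topkis (1978).

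### 2.3 Reject Option Classification

Chow (1970) shows that thresholding the posterior is optimal for every rejection cost. Kato et al. (2020) and Chen et al. (2023) train robust classifiers that can reject. Shah et al. (2024) study surrogate calibration for a fixed rejection cost and linear classifiers. We borrow their decomposition of the loss and do not rely on their calibration theorems. Bousquet and Zhivotovskiy (2021) show that a rejection cost bounded away from $1/2$ gives fast rates without noise assumptions. A similar effect drives our merging step.

## 3 Preliminaries

### 3.1 Notations

Examples $(x,y)\in\mathcal X\times\{-1,+1\}$ are drawn i.i.d. from an unknown distribution $\mathcal P$. We write $\mathbb E$ for expectation under $\mathcal P$, and a hat denotes the average over a sample of size $n$. The adversary may replace $x$ by any point of a known nonempty set $\mathcal U(x)\subseteq\mathcal X$. All sets and functions that arise are assumed measurable, as is automatic for countable $\mathcal X$. The constants $c_1,c_2,\dots$ and those in $O(\cdot)$ are universal.

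We use two concentration bounds. For fixed $g$ with values in $[-1,1]$, $\tau\in(0,1]$ and $u>0$, with probability at least $1-e^{-u}$,

$$\mathbb Eg-\hat{\mathbb E}g\le\tau\,\mathbb E|g|+\frac{u}{\tau n}.\tag{1}$$

This follows from $\mathbb Ee^{-\tau g}\le1-\tau\mathbb Eg+\tau^2\mathbb E|g|$ and Markov's inequality.

Also, for a finite chain of nested events, all empirical frequencies are within $\epsilon$ of the true probabilities, except with probability $2e^{-2n\epsilon^2}$. This is the DKW inequality (Massart, 1990).

### 3.2 Decision Problems

A *decision problem* consists of an action set $\mathcal A$, a loss $\ell:\mathcal A\times\{-1,+1\}\to[0,1]$, and a best response

$$\kappa(q)\in\arg\min_{a\in\mathcal A}\;\{q\,\ell(a,+1)+(1-q)\,\ell(a,-1)\},\qquad q\in[0,1].$$

Ties may be broken arbitrarily. Put $\Delta_\ell(a)=\ell(a,-1)-\ell(a,+1)$. The robust risk of a policy $h:\mathcal X\to\mathcal A$ is

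$$\mathcal R_\ell(h)=\mathbb E\sup_{z\in\mathcal U(x)}\ell(h(z),y).$$

### 3.3 Cost-Sensitive Robust Classification

We identify a binary classifier with the set $A\subseteq\mathcal X$ on which it predicts $+1$. Its two types of robust error are

$$\phi^-_A(x,y)=\mathbb 1\{y=-1,\ \mathcal U(x)\cap A\ne\emptyset\},\qquad \phi^+_A(x,y)=\mathbb 1\{y=+1,\ \mathcal U(x)\not\subseteq A\}.$$

We say that $A$ *errs* on $(x,y)$ if one of them equals 1. Fix a class $\mathcal C$ of sets that contains $\emptyset$ and $\mathcal X$, and let $v$ be its VC dimension. For a cost $\theta\in[0,1]$, define

$$\lambda_\theta(A)=\theta\phi^-_A+(1-\theta)\phi^+_A,\qquad R_\theta(A)=\mathbb E\lambda_\theta(A),\qquad V(\theta)=\inf_{C\in\mathcal C}R_\theta(C).$$

### 3.4 Weak Robust Learning

A collection of examples is *realizable* if some $C\in\mathcal C$ errs on none of them.

**Definition 1 (Weak Learner).** A weak learner of size $k\ge1$ is a map $W$ from finite multisets of examples to classifiers with the following property. For every distribution $Q$ with finite realizable support, there is a multiset $T$ of at most $k$ points of the support such that $W(T)$ errs with $Q$-probability at most $1/3$.

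**Theorem 2 (Hanneke and Shaeiri, 2026, realizable leave-one-out bound).** *Let $v<\infty$. For every $\mathcal U$ there is a map $W$ from finite multisets to classifiers such that, in every realizable sample $S$, at most $60v$ indices $i$ have the property that $W(S^{-i})$ errs on the $i$-th example. Here $S^{-i}$ omits that example.*

By exchangeability, this $W$ has expected error below $1/3$ after $180v$ draws from $Q$. It is therefore a weak learner of size $180v$.

### 3.5 Reject Option Classifier

Given a score $f$ and a width $\rho\ge0$, a reject option classifier abstains when $|f|\le\rho$ and predicts $\operatorname{sign}f$ otherwise. Abstention costs $d\in(0,1/2)$ and an error costs 1. When $\mathcal U(x)$ is the Euclidean ball of radius $\gamma$ around $x$, Shah et al. (2024) use the loss

$$\ell_d^\gamma(f,\rho;x,y)=(1-d)\sup_{z\in\mathcal U(x)}\mathbb 1\{yf(z)<-\rho\}+d\sup_{z\in\mathcal U(x)}\mathbb 1\{yf(z)\le\rho\}.\tag{2}$$

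The first event implies the second, so (2) equals the worst-case reject option loss. The best response here is Chow's rule: predict $+1$ if $q>1-d$, predict $-1$ if $q<d$, and abstain otherwise.

## 4 Proposed Work: Omniprediction in the Adversarial Setting

Let $\mathcal H_\ell(\mathcal C)$ be the set of policies $h$ such that $\{z:\Delta_\ell(h(z))>s\}\in\mathcal C$ for every real $s$.

**Definition 3 (Robust Omnipredictor).** A function $p:\mathcal X\to[0,1]$ is an $\epsilon$-robust omnipredictor for $(\mathcal C,\mathcal U)$ if, for every decision problem,

$$\mathcal R_\ell(\kappa\circ p)\le\inf_{h\in\mathcal H_\ell(\mathcal C)}\mathcal R_\ell(h)+\epsilon .$$

This covers the usual benchmarks. Let $\mathcal H$ be a class of scores, and let $\mathcal C$ contain all sets $\{f>s\}$ and $\{f\ge s\}$ with $f\in\mathcal H$. For proper losses and for non-increasing margin losses, $\Delta_\ell$ is non-decreasing. Hence $\mathcal H_\ell(\mathcal C)$ contains every non-decreasing post-processing of a member of $\mathcal H$. For the reject option loss, it contains every classifier $(f,\rho)$ with $f\in\mathcal H$.

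The next proposition extends (2) from two thresholds to arbitrary mixtures.

**Proposition 4.** *Suppose that*

$$\max\big\{R_\theta(\{p>\theta\}),\,R_\theta(\{p\ge\theta\})\big\}\le V(\theta)+\epsilon\qquad\text{for all }\theta\in[0,1].\tag{3}$$

*Then $p$ is a $2\epsilon$-robust omnipredictor. Conversely, every $\epsilon$-robust omnipredictor satisfies (3).*

### 4.1 Analysis of the Threshold Risks

The sets in (3) are nested, while good classifiers for different costs may cross. The following lemma lets us remove crossings.

**Lemma 5.** *(i) For all $A,B$ and $\theta$, pointwise,*

$$\lambda_\theta(A\cup B)+\lambda_\theta(A\cap B)\le\lambda_\theta(A)+\lambda_\theta(B).$$

*(ii) Let $\theta,t\in[0,1]$ and $\alpha\ge0$. Suppose that either $A'\supseteq A$ and $\theta\le t-\alpha$, or $A'\subseteq A$ and $\theta\ge t+\alpha$. Then $g=\lambda_t(A')-\lambda_t(A)$ satisfies*

$$R_\theta(A')-R_\theta(A)\le\mathbb Eg-\alpha\,\mathbb E|g|.$$

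**Gain from a Band of Costs:** Take $\tau=\alpha$ in (1). Its variance term then cancels against the last term in (ii). So a change that is harmless on the sample at cost $t$ loses only order $1/(\alpha n)$ on the appropriate side of the band $[t-\alpha,t+\alpha]$. This holds under every distribution, and it is the main reason why merging costs no logarithmic factor.

**Theorem 6.** *Let $\epsilon,\delta\in(0,1)$ and $v<\infty$. For every $\mathcal U$ there is a deterministic learner that uses*

$$O\!\left(\frac{v+\log(1/\delta)}{\epsilon^2}\right)$$

*examples and, for every $\mathcal P$, outputs an $\epsilon$-robust omnipredictor with probability at least $1-\delta$. More generally, $v$ may be replaced by the size of any weak learner for $(\mathcal C,\mathcal U)$.*

*For $\mathcal U(x)=\{x\}$ and $\epsilon,\delta<1/64$, every learner needs $\Omega((v+\log(1/\delta))/\epsilon^2)$ examples.*

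Taking $\mathcal C$ to be the halfspaces, together with $\emptyset$ and $\mathcal X$, gives the following.

**Corollary 7.** *Let $\mathcal X=\mathbb R^D$ and fix $\gamma\ge0$. From $O((D+\log(1/\delta))/\epsilon^2)$ examples one can learn a forecast $p$ with the following guarantee. With probability at least $1-\delta$, simultaneously for all $d\in(0,1/2)$, Chow's rule applied to $p$ has robust risk at most $\inf_{f\text{ affine},\,\rho\ge0}\mathbb E\,\ell_d^\gamma+\epsilon$.*

### 4.2 Negative Result for the Posterior

**Theorem 8.** *There are $\mathcal P$, $\mathcal C$ and $\mathcal U$ such that, for $\epsilon<1/2$, no forecast is an $\epsilon$-robust omnipredictor both under $\mathcal U$ and without perturbations. In particular, the posterior is not one under $\mathcal U$.*

Thus no condition that the posterior always satisfies, such as multicalibration, implies robust omniprediction.

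### 4.3 Negative Result for Three Labels

With three labels, a forecast is a probability vector. Best responses and robust risks are defined as before.

**Theorem 9.** *There are a three-label distribution on three points, a perturbation model and three decision problems with the following property. For every forecast, in one of the three problems its best response has robust risk at least $1/18$ above the optimum.*

**NOTE:** All proofs are in the appendices.

## 5 Construction of the Robust Omnipredictor

### 5.1 Certified Pools

**Definition 10 (Certified Pool).** A pool is a finite nonempty set of pairs $(B,L)$, where $B\subseteq\mathcal X$ and $L:[0,1]\to[0,1]$ is affine. It is certified if $R_\theta(B)\le L(\theta)$ for every pair and every $\theta$. Its envelope is $\bar V(\theta)=\min_{(B,L)}L(\theta)$.

**Theorem 11.** *Given a weak learner of size $k$, one can build a pool from $O((k+\log(1/\delta))/\epsilon^2)$ examples such that, with probability at least $1-\delta$, it is certified and $\bar V\le V+\epsilon$ on $[0,1]$.*

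Uniform convergence over $\mathcal C$ can fail, and a union bound over costs would lose a term $\log(1/\epsilon)$. We instead chain non-uniform covers, a notion due to Hopkins et al. (2022). The key step is a dichotomy: such a cover either contains a classifier that clearly beats $\mathcal C$, or approximates all near-optimal members of $\mathcal C$ at once.

### 5.2 Nesting a Pool

**Theorem 12.** *Given a certified pool and $O(\log(e/\delta)/\epsilon^2)$ fresh examples, one can build $p:\mathcal X\to[0,1]$ such that, with probability at least $1-\delta$,*

$$\max\big\{R_\theta(\{p>\theta\}),\,R_\theta(\{p\ge\theta\})\big\}\le\bar V(\theta)+3\epsilon\qquad\text{for all }\theta\in[0,1].$$

Concavity of $\bar V$ lets us thin the pool so that $w$ consecutive classifiers serve a band of costs of width $\Omega(w^2\epsilon)$. Crossings over such a band can be removed by a decision list of length $O(w)$, a device from multi-group learning (Tosh and Hsu, 2022). The band's width grows quadratically in $w$, while the list's description length grows almost linearly. This makes the errors summable over scales.

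### 5.3 Training Procedure

**Step 1:** Boost the weak learner to obtain covers at geometrically decreasing accuracies. Attach risk bounds to their members using a validation sample (Appendix C).

**Step 2:** Thin this pool to sets $A_1,\dots,A_m$ that serve consecutive cost intervals $I_1,\dots,I_m$. Remove crossings, from distant indices down to adjacent ones, until $A_1\supseteq\dots\supseteq A_m$ (Appendix D).

**Step 3:** Output $p(z)=\sum_i|I_i|\,\mathbb 1\{z\in A_i\}$.

## 6 Conclusion and Future Work

For binary labels, serving every bounded decision problem under an arbitrary known attack model takes no more examples, up to a constant, than ordinary agnostic classification. The result is statistical. Our learner is improper, evaluates robust losses of Boolean combinations of classifiers, and is not computationally efficient in general. An efficient version for structured classes remains open. Another direction is to identify the families of multiclass losses that avoid the obstruction in Theorem 9.

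## Appendix A. Proof of Proposition 4

Fix a decision problem and write $\Delta=\Delta_\ell$. Define

$$H(q)=\min_a\{\ell(a,-1)-q\Delta(a)\},\qquad \psi(s)=\sup_{q\in[0,1]}\{H(q)+qs\}.$$

The function $\psi$ is finite and convex on $\mathbb R$, with slopes in $[0,1]$. Every action satisfies $\ell(a,-1)\ge\psi(\Delta(a))$. For $a=\kappa(q)$ we have $\ell(a,-1)=H(q)+q\Delta(a)$. In that case equality holds, and $q$ is a subgradient of $\psi$ at $\Delta(a)$.

Put $\Psi(\sigma,-1)=\psi(\sigma)$ and $\Psi(\sigma,+1)=\psi(\sigma)-\sigma$. Then $\ell(a,y)\ge\Psi(\Delta(a),y)$, with equality for best responses. For $\sigma\in[-1,1]$,

$$\Psi(\sigma,-1)=b_{-1}+\int_{-1}^1\psi'(s)\mathbb 1\{\sigma>s\}\,ds,\qquad \Psi(\sigma,+1)=b_{+1}+\int_{-1}^1(1-\psi'(s))\mathbb 1\{\sigma\le s\}\,ds,$$

where $b_{-1}=\psi(-1)$ and $b_{+1}=\psi(1)-1$.

Let $f:\mathcal X\to[-1,1]$. By continuity and monotonicity, the supremum of $\Psi(f(z),y)$ over $\mathcal U(x)$ is obtained by substituting $\sigma=\sup_{\mathcal U(x)}f$ if $y=-1$, and $\sigma=\inf_{\mathcal U(x)}f$ if $y=+1$. The indicators then equal $\phi^-_{\{f>s\}}$ and $\phi^+_{\{f>s\}}$ respectively, except possibly at one value of $s$. By Fubini's theorem,

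$$\mathbb E\sup_{z\in\mathcal U(x)}\Psi(f(z),y)=\mathbb Eb_y+\int_{-1}^1R_{\psi'(s)}(\{f>s\})\,ds.\tag{4}$$

For $h\in\mathcal H_\ell(\mathcal C)$, applying (4) to $f=\Delta\circ h$ gives

$$\mathcal R_\ell(h)\ge\mathbb Eb_y+\int_{-1}^1V(\psi'(s))\,ds .$$

Now take $f=\Delta\circ\kappa\circ p$, for which (4) equals $\mathcal R_\ell(\kappa\circ p)$. Let $\psi$ be differentiable at $s$, and put $\theta=\psi'(s)$. Since $p(z)$ is a subgradient at $f(z)$, monotonicity of subgradients gives

$$\{p>\theta\}\subseteq\{f>s\}\subseteq\{p\ge\theta\}.$$

As $f$ is a function of $p$, the middle set equals one of the outer two. By (3), the integrand in (4) is at most $V(\psi'(s))+\epsilon$. Integrating over $[-1,1]$ proves the first claim.

For the converse, use the binary loss that charges $\theta$ for a false positive and $1-\theta$ for a false negative, with each of the two ways of breaking the tie at $q=\theta$. ∎

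## Appendix B. Proof of Lemma 5

(i) We have $\phi^-_{A\cup B}=\max(\phi^-_A,\phi^-_B)$ and $\phi^-_{A\cap B}\le\min(\phi^-_A,\phi^-_B)$. The same holds for $\phi^+$ with $\cup$ and $\cap$ exchanged. Add these relations with weights $\theta$ and $1-\theta$.

(ii) Let $a=|\phi^-_{A'}-\phi^-_A|+|\phi^+_{A'}-\phi^+_A|$, so that $a\ge|g|$. Enlarging a set increases $\phi^-$ and decreases $\phi^+$. Hence $\lambda_\theta(A')-\lambda_\theta(A)$ equals $g+(\theta-t)a$ if $A'\supseteq A$, and equals $g-(\theta-t)a$ if $A'\subseteq A$. Under either hypothesis this is at most $g-\alpha|g|$. ∎

## Appendix C. Proof of Theorem 11

A weak learner of size $k$ also has every larger size, so assume $k\ge\ln(1/\delta)$. Define the pseudometric

$$\operatorname{dist}_\theta(A,B)=\mathbb E|\lambda_\theta(A)-\lambda_\theta(B)|=\theta\,\mathbb E|\phi^-_A-\phi^-_B|+(1-\theta)\,\mathbb E|\phi^+_A-\phi^+_B|.$$

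The quantities $R_\theta(A)$, $V(\theta)$ and $\operatorname{dist}_\theta(A,B)$ lie in $[0,1]$ and are 1-Lipschitz in $\theta$.

Say that $F$ *$r$-covers* $C$ if $\mathcal P(F\text{ errs and }C\text{ does not})\le r$. In that case, the identity $|a|=2\max(a,0)-a$ gives

$$\operatorname{dist}_\theta(F,C)\le2r+R_\theta(C)-R_\theta(F).\tag{5}$$

The first lemma combines boosting (Freund and Schapire, 1997) with the compression argument of Littlestone and Warmuth (1986).

**Lemma 13.** *There are constants $c_1,c_2\ge4$ with the following property. Let $r\in(0,1/4]$, $\Lambda=\ln(4/r)$ and $K=\exp(c_2k\Lambda^2)$. From $N=\lceil c_1k\Lambda^2/r\rceil$ examples one can build a family $\mathcal F$ of at most $K$ sets such that each fixed $C\in\mathcal C$ is $r$-covered by some member with probability at least $1-K^{-3}$.*

**Proof.** Let $s=\lceil18\Lambda\rceil\le19\Lambda$. A *description* is a list of $s$ multisets, each containing at most $k$ sample indices. It defines the majority vote of the $s$ classifiers that $W$ returns on these multisets, with ties labeled $-1$. Let $\mathcal F$ consist of all such votes.

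The number of descriptions is $\binom{N+k}{k}^s\le(3ec_1\Lambda^2/r)^{ks}$. This is at most $K$ for $c_2=19(3+\ln(3ec_1))$. Fix $c_1$ so large that $c_1\ge64c_2$.

Give weight 1 to each sample point on which $C$ does not err. In each of $s$ rounds, apply Definition 1 to the normalized weights, and double the weight of each point on which the resulting classifier errs. The total weight grows by a factor of at most $4/3$ per round. If the vote errs on one of these points, at least $s/2$ voters do, so its final weight is at least $2^{s/2}$. Thus some description gives an $F$ that errs on at most $(8/9)^{s/2}N\le rN/4$ of these points. If there are no such points, this is trivial.

Now fix any description and condition on the at most $ks\le N/2$ examples it uses. Suppose its vote $F$ does not $r$-cover $C$. The number of remaining examples on which $F$ errs and $C$ does not is binomial, with mean at least $rN/2$. By Chernoff's bound, it is at most $rN/4$ with probability at most $e^{-rN/16}\le K^{-4}$. A union bound over descriptions finishes the proof. ∎

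**Lemma 14 (Beat or Cover).** *In the setting of Lemma 13, fix $t\in[0,1]$ and let $\mathcal C_t=\{C\in\mathcal C:R_t(C)\le V(t)+3r\}$. With probability at least $1-1/K$, at least one of the following holds:*

*(a) some $F\in\mathcal F$ has $R_t(F)\le V(t)-3r$;*

*(b) for every $C\in\mathcal C_t$, some $F\in\mathcal F$ has $\operatorname{dist}_t(F,C)\le24r$.*

**Proof.** Let $q$ be the probability that (a) fails. We may assume $q>1/K$. When (a) fails, (5) shows that any $F\in\mathcal F$ that $r$-covers a member of $\mathcal C_t$ is within distance $8r$ of it.

Let $\mathcal N\subseteq\mathcal C_t$ be a fixed finite set with pairwise distances above $16r$. When (a) fails, each $F$ covers at most one member of $\mathcal N$, so at most $K$ members are covered. For each member, the probability that it is covered and (a) fails is at least $q-K^{-3}\ge q/2$. Taking expectations gives $|\mathcal N|q/2\le Kq$, so $|\mathcal N|\le2K$.

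We can therefore fix a maximal such $\mathcal N$, independently of the sample. All its members are covered with probability at least $1-2K^{-2}\ge1-1/K$. On that event, if (a) fails, maximality and the triangle inequality give (b). ∎

**The covers.** It suffices to take $\epsilon=8^{-J}$ with an integer $J\ge1$, and to prove $\bar V\le V+156\epsilon$. Put $r_j=4^{-j}$ for $1\le j\le J$, and $r_{J+1}=\epsilon$. Apply Lemma 13 with each $r_j$ to obtain $\mathcal F_j$ and $K_j$. Then $\ln K_j=O(kj^2)$. The total sample size is $O(k\log^2(1/\epsilon)/\epsilon)=O(k/\epsilon^2)$.

For each $\theta\in\epsilon\mathbb Z\cap[0,1]$, fix $C_\theta\in\mathcal C$ with $R_\theta(C_\theta)\le V(\theta)+\epsilon$. We require two events:

- The conclusion of Lemma 14 holds for $\mathcal F_j$ at every $t\in r_j\mathbb Z\cap[0,1]$, for each $j\le J$.
- Every $C_\theta$ is $\epsilon$-covered by a member of $\mathcal F_{J+1}$.

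Level $j$ fails with probability at most $2/(r_jK_j)$. Since $K_j\ge e^k(4/r_j)^3$, these probabilities sum to less than $\delta/2$.

**The certificates.** Let $\mathcal F_0$ contain one dummy element $F_0$ with $\phi^\pm_{F_0}=0$, and let $K_0=1$. Draw $n=\lceil c_3k/\epsilon^2\rceil$ fresh examples. For $1\le j\le J+1$, put

$$\tau_j=\frac{2^j\epsilon}{4}\le\frac12,\qquad \beta_j=\frac{\ln(16\cdot2^jK_jK_{j-1}/\delta)}{\tau_jn}=O\!\left(\frac{\epsilon j^2}{c_32^j}\right).$$

Choose $c_3$ so that $4\sum_j\beta_j\le\epsilon$.

Consider every $g=\phi^\sigma_F-\phi^\sigma_{F'}$ with $F\in\mathcal F_j$, $F'\in\mathcal F_{j-1}$ and $\sigma\in\{-,+\}$. Apply (1) to $\pm g$ and $\pm|g|$. With probability at least $1-\delta/2$, for all $j$ and all such $g$, the empirical means of $g$ and $|g|$ are within $\tau_j\mathbb E|g|+\beta_j$ of their true means. Since $\tau_j\le1/2$, this gives

$$|\mathbb Eg-\hat{\mathbb E}g|\le\tau_j\mathbb E|g|+\beta_j\le2\tau_j\hat{\mathbb E}|g|+2\beta_j\le3\tau_j\mathbb E|g|+3\beta_j.\tag{6}$$

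For every sequence $F_1,\dots,F_l$ with $F_j\in\mathcal F_j$ and $1\le l\le J+1$, define

$$a^\sigma=\min\Big\{1,\ \hat{\mathbb E}\phi^\sigma_{F_l}+\sum_{j=1}^l\big(2\tau_j\hat{\mathbb E}|\phi^\sigma_{F_j}-\phi^\sigma_{F_{j-1}}|+2\beta_j\big)\Big\}.$$

Put $(F_l,L)$ in the pool, where $L(\theta)=\theta a^-+(1-\theta)a^+$. Telescoping $\phi^\sigma_{F_l}$ along the sequence and using (6) yields

$$R_\theta(F_l)\le L(\theta)\le R_\theta(F_l)+\epsilon+\sum_{j=1}^l\epsilon\,2^j\operatorname{dist}_\theta(F_j,F_{j-1}).\tag{7}$$

In particular, the pool is certified.

**The envelope.** Fix $\theta\in\epsilon\mathbb Z\cap[0,1]$ and let $C=C_\theta$. For each $j\le J$, choose $t\in r_j\mathbb Z\cap[0,1]$ within $r_j$ of $\theta$. Then $R_t(C)\le V(t)+\epsilon+2r_j\le V(t)+3r_j$. By Lemma 14 and the Lipschitz bounds, we can choose $F_j\in\mathcal F_j$ such that

$$R_\theta(F_j)\le V(\theta)-r_j\qquad\text{or}\qquad\operatorname{dist}_\theta(F_j,C)\le25\cdot4^{-j}.$$

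The second inequality also holds for $j=0$. If it holds at $j-1$ and $j$, the $j$-th summand in (7) is at most $125\epsilon2^{-j}$. All such summands total at most $125\epsilon$.

*Case i): the first inequality holds at some level.* Stop the sequence at the first such level $l\le J$. The last summand in (7) is at most $\epsilon2^l\le4^{-l}=r_l$. Hence $L(\theta)\le V(\theta)+126\epsilon$.

*Case ii): it holds at no level.* Append an $F_{J+1}\in\mathcal F_{J+1}$ that $\epsilon$-covers $C$. The last summand is at most

$$\epsilon2^{J+1}\big(25\cdot4^{-J}+\operatorname{dist}_\theta(F_{J+1},C)\big)\le25\epsilon+\operatorname{dist}_\theta(F_{J+1},C).$$

By (5), $R_\theta(F_{J+1})+\operatorname{dist}_\theta(F_{J+1},C)\le V(\theta)+3\epsilon$. Hence $L(\theta)\le V(\theta)+154\epsilon$.

Both $\bar V$ and $V$ are 1-Lipschitz, so $\bar V\le V+156\epsilon$ on all of $[0,1]$. ∎

## Appendix D. Proof of Theorem 12

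### D.1 Thinning the Pool

Let $t_0=0$. While $t_{i-1}<1$, choose a pair $(A_i,L_i)$ in the pool with $L_i(t_{i-1})=\bar V(t_{i-1})$. Let $t_i$ be the largest $t\le1$ with $L_i(t)\le\bar V(t)+\epsilon$, and put $I_i=[t_{i-1},t_i]$. Since $L_i-\bar V$ is convex,

$$R_\theta(A_i)\le\bar V(\theta)+\epsilon\qquad\text{for }\theta\in I_i.\tag{8}$$

If $t_i<1$, then $L_i-L_{i+1}$ is at most 0 at $t_{i-1}$ and equals $\epsilon$ at $t_i$. The slopes therefore satisfy $L_i'-L_{i+1}'\ge\epsilon/|I_i|$. All slopes lie in $[-1,1]$, so the process ends with $t_m=1$ for some $m\le1+2/\epsilon$. Moreover,

$$\sum_{i<m}\pi_i\le1,\qquad\text{where }\pi_i=\frac{\epsilon}{2|I_i|}.\tag{9}$$

From now on the intervals stay fixed and we modify the sets. The *damage* of a modification of $A_i$ is the largest increase of $R_\theta(A_i)$ over $\theta\in I_i$. Call the sequence *$q$-nested* if $A_i\supseteq A_j$ whenever $j-i\ge q$.

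### D.2 Separating the Two Sides of a Band

Suppose the sequence is $4w$-nested. A *band* is an index set $\{b+1,\dots,b+w\}$, where $b$ is a positive multiple of $w$ and $b+w<m$. Among the indices $1,\dots,m$, call $i$ *low* if $b-3w<i\le b$, and call $j$ *high* if $b+w<j\le b+4w$.

Write $[t_b,t_{b+w}]=[t-\alpha,t+\alpha]$, and let $\pi$ be the sum of $\pi_i$ over the band. The Cauchy–Schwarz inequality gives

$$\frac12\ge\alpha\ge\frac{w^2\epsilon}{4\pi}.\tag{10}$$

Consider the operations $M\mapsto M\cap A_i$ for low $i$, and $M\mapsto M\cup A_j$ for high $j$. Let $\mathcal M$ consist of the sets obtained from $\emptyset$ by applying each operation exactly once, in some order. Then $|\mathcal M|\le(6w)!$.

At a given point, each operation either does nothing or overwrites membership with a fixed value. Repeating an operation at the end thus has the same effect as moving it to the end. Hence $\mathcal M$ is closed under all the operations. Also, every $M\in\mathcal M$ satisfies

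$$\Big(\bigcup_{j\text{ high}}A_j\Big)\cap\bigcap_{i\text{ low}}A_i\ \subseteq\ M\ \subseteq\ \bigcup_{j\text{ high}}A_j.\tag{11}$$

Take $n$ examples independent of the low and high sets, and let $M$ minimize $\hat R_t$ over $\mathcal M$. Replace each low $A_i$ by $A_i\cup M$ and each high $A_j$ by $A_j\cap M$. We check three properties of this update.

*It preserves every inclusion $A_i\supseteq A_j$ with $i<j$.* Such an inclusion is at risk only if $j$ is low or $i$ is high. It persists if both are low or both are high. If only $j$ is low, then $i\le b-3w$. By $4w$-nestedness $A_i$ contains all high sets, so $A_i\supseteq M$ by (11). If only $i$ is high, then $j>b+4w$. Now $A_j$ lies in $A_i$ and in all low sets, so $A_j\subseteq M$ by (11). In both cases the inclusion persists.

*Afterwards, $A_i\supseteq A_j$ for all $i\le b$ and $j>b+w$.* If $j-i\ge4w$, this held before. Otherwise $i$ is low and $j$ is high, and $M$ lies between the two new sets.

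*Its damage is small.* For low $i$, closure gives $\hat R_t(M\cap A_i)\ge\hat R_t(M)$. Lemma 5(i) then gives $\hat R_t(A_i\cup M)\le\hat R_t(A_i)$. In the same way, $\hat R_t(A_j\cap M)\le\hat R_t(A_j)$ for high $j$.

There are at most $6w(6w)!\le(6w)^{6w}$ pairs consisting of a low or high index and a member of $\mathcal M$. For each pair, apply (1) to the resulting change in $\lambda_t$, with $\tau=\alpha$ and

$$u=6w\ln(6w)+\ln\frac{4w}{\pi\delta}.$$

Combine this with Lemma 5(ii), (10) and $\pi\ln(1/\pi)\le1$. Except with probability $\pi\delta/(4w)$, the damage to each set is at most

$$\frac{u}{\alpha n}\le\frac{4\pi u}{w^2\epsilon n}\le\frac{32\ln(6w)\ln(e/\delta)}{w\,\epsilon\,n}.\tag{12}$$

### D.3 Descending through the Scales

Start with the least $w\in\{1,2,4,\dots\}$ such that $4w\ge m$. The sequence is then vacuously $4w$-nested.

Process all bands of size $w$ in seven passes, according to $b/w$ modulo 7. Within a pass, the index windows $(b-3w,b+4w]$ are disjoint. One fresh sample can therefore serve all bands of the pass, because no set used by one band is changed by another.

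If $j-i\ge2w$, some band lies strictly between $i$ and $j$. So after the seven passes the sequence is $2w$-nested. Halve $w$ and repeat, ending with $w=1$ and a 2-nested sequence.

At scale $w$, use $n_w=\lceil c_4\ln(e/\delta)/(\epsilon^2\sqrt w)\rceil$ examples per pass. There are $O(\log(e/\epsilon))$ scales, so the total is $O(\log(e/\delta)/\epsilon^2)$. By (12), the total damage to any one set is at most

$$\sum_{w\in\{1,2,4,\dots\}}\frac{7\cdot32\,\epsilon\ln(6w)}{c_4\sqrt w},$$

which is at most $\epsilon$ for a large enough $c_4$. Bands of a given size are disjoint. By (9), the total failure probability is at most $\sum_w\delta/(4w)\le\delta/2$.

### D.4 Adjacent Sets

Process the pairs $(i,i+1)$ in two passes, first for odd $i$ and then for even $i$. Each pass uses $\lceil8\epsilon^{-2}\ln(64/\delta)\rceil$ fresh examples.

If $\hat R_{t_i}(A_i\cup A_{i+1})\le\hat R_{t_i}(A_i)$, replace $A_i$ by the union. Otherwise Lemma 5(i) gives $\hat R_{t_i}(A_i\cap A_{i+1})\le\hat R_{t_i}(A_{i+1})$, and we replace $A_{i+1}$ by the intersection. Either way, $A_i\supseteq A_{i+1}$ afterwards. Earlier inclusions persist, because by 2-nestedness every set before $A_i$ contains $A_{i+1}$, and every set after $A_{i+1}$ lies in $A_i$.

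At the start of a pass, let $i$ range over the indices of its parity. By 2-nestedness, each of the families

$$(A_i)_i,\qquad(A_{i+1})_i,\qquad(A_i\cup A_{i+1})_i,\qquad(A_i\cap A_{i+1})_i$$

is a chain. Along a chain, the events $\{\phi^-_A=1\}$ are nested, and so are the events $\{\phi^+_A=1\}$. Eight applications of the DKW inequality show that all these sets have empirical risks within $\epsilon/4$ of their true risks, except with probability $\delta/4$.

Each replacement therefore raises $R_{t_i}$ by at most $\epsilon/2$. By Lemma 5(ii) with $\alpha=0$, its damage is at most $\epsilon/2$.

### D.5 The Forecast

Add the damages to (8). With probability at least $1-\delta$, the final sets satisfy $A_1\supseteq\dots\supseteq A_m$ and $R_\theta(A_i)\le\bar V(\theta)+3\epsilon$ for all $\theta\in I_i$.

Let $p(z)=\sum_i|I_i|\,\mathbb 1\{z\in A_i\}$. Then $\{p>\theta\}=A_i$ for $\theta\in[t_{i-1},t_i)$, and $\{p\ge\theta\}=A_i$ for $\theta\in(t_{i-1},t_i]$. In the two remaining cases the risk is zero, since $R_1(\{p>1\})=R_0(\{p\ge0\})=0$. ∎

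## Appendix E. Proof of Theorem 6

Theorem 2 supplies a weak learner of size $k=180v$. Any other weak learner may be used in its place. Apply Theorems 11 and 12 on independent samples, each with parameters $\epsilon/8$ and $\delta/2$. This uses $O((k+\log(1/\delta))/\epsilon^2)$ examples. With probability at least $1-\delta$, condition (3) holds with $\epsilon/2$ in place of $\epsilon$. Proposition 4 gives the upper bound.

For the lower bound, take $\mathcal U(x)=\{x\}$ and the 0-1 loss. Thresholding an $\epsilon$-robust omnipredictor at $1/2$ gives a classifier whose error is within $\epsilon$ of the best in $\mathcal C$. Such agnostic learning requires $\Omega((v+\log(1/\delta))/\epsilon^2)$ examples when $\epsilon,\delta<1/64$ (Anthony and Bartlett, 1999, Theorem 5.2). ∎

## Appendix F. Proof of Theorem 8

Let $\mathcal X=\{x_+,x_-\}$, and let $\mathcal P$ be uniform on $(x_+,+1)$ and $(x_-,-1)$. Take $\mathcal C=2^{\mathcal X}$ and $\mathcal U(x)=\mathcal X$, and consider the 0-1 loss.

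Without perturbations, excess risk below $1/2$ forces both points to be labeled correctly. Under $\mathcal U$, that classifier has risk 1, while a constant classifier has risk $1/2$. The posterior is an exact omnipredictor without perturbations, so it fails under $\mathcal U$. ∎

## Appendix G. Proof of Theorem 9

Let $\mathcal X=\{x_1,x_2,x_3\}$, and let $\mathcal P$ be uniform on the examples $(x_y,y)$ for $y=1,2,3$. Put $\mathcal U(x_1)=\mathcal X$, $\mathcal U(x_2)=\{x_2\}$ and $\mathcal U(x_3)=\{x_3\}$.

An integer vector $a\in[-6,6]^3$ defines a problem with two actions. On label $y$, *accept* costs $\max(a_y,0)/6$ and *decline* costs $\max(-a_y,0)/6$. A best response to $q$ can accept only if $a\cdot q\le0$, and can decline only if $a\cdot q\ge0$.

Measure risks in units of $1/18$. Suppose a forecast has excess risk below one unit in all three problems below, and let $q$ be its value at $x_2$.

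1. For $a=(-3,2,2)$, accepting at $x_2$ gives risk at least 4, while always declining gives 3. Hence $3q_1\le2q_2+2q_3$.
2. For $a=(-5,4,0)$, declining at $x_2$ gives risk at least 5, while always accepting gives 4. Hence $4q_2\le5q_1$.
3. For $a=(0,-1,6)$, declining at $x_2$ gives risk at least 1, while accepting only at $x_2$ gives 0. Hence $6q_3\le q_2$.

The first two inequalities give $12q_2\le15q_1\le10q_2+10q_3$, so $q_2\le5q_3$. With the third, this forces $q_2=q_3=0$. The first then gives $q_1=0$, which is impossible for a probability vector. ∎
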